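\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\DeclareMathOperator{\ave}{ave}

\begin{document}
\title{\bf Dimension-free Neymanian variance bounds for $2^K$ factorial designs with monotone binary outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In $2^K$ factorial designs with binary outcomes, every assumption-free correction to the Neymanian variance based on the marginal distributions decays exponentially in $K$. We show that under monotone treatment response the correction is governed by the strength of the factors rather than their number. When the average main effects sum to at most one, we characterize all distributions of a unit-level main effect that are compatible with them, and find the smallest variance in closed form. The formula remains a valid bound without this restriction, and it extends to interactions and to integer-valued outcomes. Given all the marginal distributions, we determine the smallest second moment of a unit-level main effect within a factor $9/8$ if there are no average interactions, and within a logarithmic factor not involving $K$ if the conditional effects of each factor are comparable.
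\end{abstract}

\section{Introduction}

Two-level factorial designs allow an experimenter to study many treatments at once. They are a standard tool for screening, where a few of the $K$ candidate factors are expected to be strong and the rest weak \citep{Box}. \citet{Dasgupta} developed their randomization-based analysis in the potential outcomes framework of \citet{Neyman}. The resulting variance estimator omits a negative term, proportional to the variance $V$ of the unit-level effects, because no unit is observed under two treatments.

Partial identification recovers part of this term through a lower bound on $V$. For $K=1$ and binary outcomes with average effect $\bar\tau\ge0$, the sharp bound is $\bar\tau(1-\bar\tau)$ \citep{Robins,DingDasgupta}, and \citet{Aronow} treated general outcomes. \citet{Lu17,Lu18} extended the binary result to factorial designs, obtaining
\begin{equation}\label{eq:lu}
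V\ge\max\{2^{1-K}|\bar\tau|-\bar\tau^2,\,0\}.
\end{equation}
\citet{Gao} expressed the sharp bound for any number of arms as a multi-marginal transport problem. For binary outcomes, however, even that bound is at most $4^{-K}$ (Section~\ref{sec:ney}). A strong factor therefore loses nearly all of its correction once a few inert factors join the design, and no better use of the marginal distributions can prevent this.

We ask what can be gained from monotone treatment response \citep{Manski}, the assumption that switching on a factor never lowers an outcome. For $K=1$ it is the condition for equality in \eqref{eq:lu}, so it does not raise the bound. For larger $K$ it raises the bound substantially. For instance, the variance of the first unit-level main effect satisfies
\begin{equation}\label{eq:simple}
V_1\ge\bar\tau_1(1-\bar\tau_1)-\tfrac12(\bar\tau_2+\cdots+\bar\tau_K)
\end{equation}
for every $K$. This is one piece of an exact solution. For monotone binary outcomes we prove the following.
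\begin{enumerate}
\item Given average main effects that sum to at most one, $K$ linear inequalities describe all possible distributions of a unit-level main effect (Theorem~\ref{thm:set}). The smallest variance has a closed form, in which an effective number of factors takes the place of $K$ (Theorem~\ref{thm:bound}).
\item If the other main effects are known only to sum to at most $r$, a positive bound valid for all $K$ exists exactly when $r$ lies below the Takagi function of $\bar\tau_1$ (Corollary~\ref{cor:takagi}).
\item A second explicit bound uses the full marginal distributions. On the scale of the second moment, it is within a factor $9/8$ of the sharp value when there are no average interactions, and within a logarithmic factor when each factor's conditional effects are comparable (Theorem~\ref{thm:full}).
\end{enumerate}
We also give a dimension-free bound for real-valued outcomes, which we do not claim to be sharp, and a variance estimator whose bias is controlled uniformly in $K$.

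Our main tool is the edge-isoperimetric inequality on the cube \citep{Harper,Hart}, whose connection with the Takagi function is known \citep[see][]{Lev}. In voting theory, \citet{Alon} made a related observation: a voting rule whose power is concentrated on a few voters has nearly the power vector of a rule on those voters alone. To our knowledge, these ideas have not been applied to randomization variances.

Section~\ref{sec:review} sets out the framework. Section~\ref{sec:theory} derives the bounds and the estimator, and Section~\ref{sec:end} discusses what remains open.

\section{Neymanian inference and monotone factors}\label{sec:review}

\subsection{Factorial designs}

The $J=2^K$ treatment combinations $\bm z_1,\ldots,\bm z_J$ are the points $\bm z=(z_1,\ldots,z_K)$ of $\{-1,1\}^K$. Let $q_k=(1+z_k)/2$ indicate that factor $k$ is switched on. The $l$th factorial effect corresponds to a non-empty set $A_l$ of factors and to the contrast $h_l(\bm z)=\prod_{k\in A_l}z_k$. The main effects come first, so $A_k=\{k\}$ for $k\le K$.

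For a function $f$ on a cube, $\ave f$ is its uniform average, and $\partial_kf$ is its value at $z_k=1$ minus its value at $z_k=-1$, with the other coordinates held fixed.

\subsection{Potential outcomes and factorial effects}

Unit $i$ has potential outcomes $Y_i(\bm z)$. Writing $\langle\cdot\rangle$ for the average over units, put
\[
\tau_{il}=2^{1-K}\sum_{\bm z}h_l(\bm z)Y_i(\bm z),\qquad
\bar\tau_l=\langle\tau_{il}\rangle,\qquad
V_l=\langle\tau_{il}^2\rangle-\bar\tau_l^2,\qquad
p(\bm z)=\langle Y_i(\bm z)\rangle .
\]
In an experiment the $N$ units have equal weights. In statements about sharpness, a \emph{population} is a finite list of units with arbitrary positive weights summing to one. For binary outcomes and rational prescribed averages, minimizing $V_l$ is a rational linear program, so the minimum is also attained by equally weighted units for a suitable $N$.

A main effect can be written as $\tau_{ik}=\ave\partial_kY_i$. Define the \emph{activity} of factor $k$ by
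\[
\sigma_{ik}=\ave|\partial_kY_i|,\qquad \sigma_k=\langle\sigma_{ik}\rangle .
\]
Factor $k$ is \emph{monotone} if $\partial_kY_i\ge0$ for all units and settings, or $\partial_kY_i\le0$ for all of them. Its activity is then identified, because $\sigma_k=|\bar\tau_k|$. If all factors are monotone, the levels can be labelled so that every $\partial_kY_i\ge0$, and we call such a population \emph{increasing}. Monotonicity does not identify $V_l$ once there are two factors.

\begin{example}\label{ex:1}
Let $K=2$. In one population, half of the units have $Y_i=q_1$ and half have $Y_i=q_2$. In another, half have $Y_i=\min(q_1,q_2)$ and half have $Y_i=\max(q_1,q_2)$. Both are increasing with $p=(q_1+q_2)/2$, but $V_1=1/4$ in the first and $V_1=0$ in the second.
\end{example}

\subsection{Neymanian inference}\label{sec:ney}

Assign $n_j\ge2$ units to $\bm z_j$ completely at random. Let $\hat p_j$ and $s_j^2$ be the sample mean and variance in arm $j$, and let $S_j^2$ be the variance of the $Y_i(\bm z_j)$, with divisor $N-1$. \citet{Dasgupta} showed that $\hat\tau_l=2^{1-K}\sum_jh_l(\bm z_j)\hat p_j$ is unbiased for $\bar\tau_l$, with
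\begin{equation}\label{eq:var}
\Var(\hat\tau_l)=4^{1-K}\sum_{j=1}^J\frac{S_j^2}{n_j}-\frac{V_l}{N-1}.
\end{equation}
Their estimator $\widehat\Var_{\rm Ney}(\hat\tau_l)=4^{1-K}\sum_js_j^2/n_j$ thus has bias $V_l/(N-1)$.

With integer outcomes, the unit-level effects in a design with $n$ factors lie on the grid $G_n=2^{1-n}\mathbb Z$. For $n\ge1$, define
\[
\delta_n(x)=\operatorname{dist}(x,G_n),\qquad
v_n(x)=\delta_n(x)\{2^{1-n}-\delta_n(x)\},\qquad
T(x)=\sum_{n\ge1}\delta_n(x).
\]
Here $T$ is the Takagi function. The \emph{rounding} of $x$ to $G_n$ is the random variable with mean $x$ supported on the neighbouring points of $G_n$. Its variance is $v_n(x)$, the smallest possible for a $G_n$-valued variable with that mean.

Hence $V_l\ge v_K(\bar\tau_l)$. This bound equals \eqref{eq:lu} when $|\bar\tau_l|\le2^{1-K}$ and is at least as large otherwise. It is attained for any binary marginals \citep[compare][Theorem~1]{Haus}. To see this, replace $Y$ by $1-Y$ in the arms with $h_l=-1$, and deal the ones to the units cyclically, one arm after another. The unit totals then differ by at most one. The sharp assumption-free bound is therefore $v_K(\bar\tau_l)\le4^{-K}$.

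\section{Improved variance bounds under monotonicity}\label{sec:theory}

\subsection{The sharp bound given the main effects}

Fix an effect $l$, and let $A=A_l$ and $s=|A|$. For $a=s,\ldots,K$, let
\[
r_a=\text{the sum of the $K-a$ smallest activities $\sigma_k$ with $k\notin A$}.
\]
Thus $r_s$ is the total activity outside $A$, and $r_K=0$. We will show that a random variable $X$ distributed as $\tau_{il}$ is governed by the inequalities
\begin{equation}\label{eq:con}
\sum_{n\ge a}\E\,\delta_n(X)\le r_a\qquad(a=s,\ldots,K).
\end{equation}
They say that a unit-level effect can leave a coarse grid only by spending the activity of other factors. We need four lemmas. The first is the edge-isoperimetric inequality for integer-valued functions. Its key step \eqref{eq:mid} is due to \citet{Boros}, and we include a proof for completeness.

\begin{lemma}\label{lem:iso}
Every $D:\{-1,1\}^e\to\mathbb Z$ satisfies $T(\ave D)\le\frac12\sum_{k=1}^e\ave|\partial_kD|$.
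\end{lemma}

\begin{proof}
Let $x<y$, $c=(x+y)/2$ and $\epsilon=(y-x)/2$. We first show that
\begin{equation}\label{eq:mid}
T(c)\le\tfrac12\{T(x)+T(y)\}+\epsilon .
\end{equation}
Let $b\ge1$ be the smallest index for which $[x,y]$ contains a point $u$ of $G_b$. For $n>b$,
\[
\delta_n(c)=\tfrac12\delta_{n-1}(x+y)\le\tfrac12\{\delta_{n-1}(x)+\delta_{n-1}(y)\}.
\]
So the terms with $n>b$ on the left of \eqref{eq:mid} are covered by the terms with $n\ge b$ on the right. Also $\delta_b(c)\le|c-u|\le\epsilon$, which settles the case $b=1$.

If $b\ge2$, then $[x,y]$ lies between two consecutive points of $G_{b-1}$, whose midpoint is $u$. On $[x,y]$ the functions $\delta_1,\ldots,\delta_{b-2}$ are affine, and $\delta_{b-1}(t)=2^{1-b}-|t-u|$. Hence
\[
\delta_{b-1}(c)=\tfrac12\{\delta_{b-1}(x)+\delta_{b-1}(y)\}+\epsilon-|c-u|.
\]
Adding $\delta_b(c)\le|c-u|$ proves \eqref{eq:mid}.

Now use induction on $e$. For $e=0$, the claim holds because $T$ vanishes on the integers. For $e\ge1$, apply \eqref{eq:mid} to the averages of $D$ over the two faces $z_e=\pm1$. These differ by at most $\ave|\partial_eD|$, and the induction hypothesis applies on each face.
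\end{proof}

\begin{lemma}\label{lem:var}
For a bounded random variable $X$ with mean $\mu$, and integers $1\le a\le b$,
\[
\Var(X)\ge v_b(\mu)+2^{-b}\Big\{\sum_{n=a}^{b-1}\delta_n(\mu)-\sum_{n\ge a}\E\,\delta_n(X)\Big\}.
\]
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:diff}
v_n-v_{n+1}=2^{-n}\delta_n ,
\end{equation}
because both sides are even, have period $2^{1-n}$, and equal $2^{-n}x$ on $[0,2^{-n}]$. Summing over $n\ge b$ gives $v_b\le2^{-b}\sum_{n\ge b}\delta_n$. Therefore
\[
\phi(x):=x^2+v_b(x)+2^{-b}\sum_{n=a}^{b-1}\delta_n(x)\le x^2+2^{-b}\sum_{n\ge a}\delta_n(x).
\]
The function $\phi$ is affine between consecutive points of $G_b$. Its part $x^2+v_b(x)$ interpolates $x^2$ on $G_b$, so the slope of this part rises by $2^{2-b}$ at each grid point. The slope of $\delta_n$ falls only on $G_{n+1}\setminus G_n$, where it falls by $2$, and these sets are disjoint. The slope of $\phi$ therefore rises by at least $2^{2-b}-2^{1-b}>0$ at each grid point. Thus $\phi$ is convex, and the claim follows from $\E\phi(X)\ge\phi(\mu)$.
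\end{proof}

The next two lemmas construct the extremal populations.

\begin{lemma}\label{lem:order}
Let $y_1\ge\cdots\ge y_e\ge0$, and attach numbers $c_k\ge0$ to $e$ factors. Suppose that $\sum_{n>j}y_n$ is at most the sum of the $e-j$ smallest $c_k$, for $j=0,\ldots,e-1$. Put $t=\sum_kc_k-\sum_ny_n$. Given an ordering of the factors, give $y_1+t$ to the first and $y_n$ to the $n$th for $n\ge2$. Then there is a random ordering under which each factor $k$ receives $c_k$ on average.
\end{lemma}

\begin{proof}
The vector $(y_1+t,y_2,\ldots,y_e)$ majorizes $(c_k)$. By \citet{Rado}, a vector majorized by another is a convex combination of its permutations.
\end{proof}

\begin{lemma}\label{lem:build}
Let $c_k\ge0$ for $k\notin A$, and compute the $r_a$ with $\sigma_k=c_k$. Let $X$ take values in $[0,2^{1-s}]$ and satisfy \eqref{eq:con}. Suppose that at least one of the following holds:
\begin{enumerate}
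\item[(i)] \eqref{eq:con} is an equality for $a=s$;
\item[(ii)] $\E X+r_s\le1$, and either $s=1$ or $X\le2^{-s}$.
\end{enumerate}
Then there is an increasing binary population in which $\tau_{il}$ is distributed as $X$ and $\bar\tau_k=c_k$ for all $k\notin A$.
\end{lemma}

\begin{proof}
Since $r_K=0$, $X$ takes values in $G_K$. Put $e=K-s$. Given an ordering of the factors outside $A$, let $w_1,\ldots,w_e$ be their indicators $q_k$ in that order. For $\alpha\in[0,1]\cap2^{-e}\mathbb Z$, set $g_\alpha=\alpha$ if $e=0$, and otherwise
\[
g_\alpha(w_1,\ldots,w_e)=
\begin{cases}
\min\{w_1,\,g_{2\alpha}(w_2,\ldots,w_e)\},&\alpha\le1/2,\\
\max\{w_1,\,g_{2\alpha-1}(w_2,\ldots,w_e)\},&\alpha>1/2.
\end{cases}
\]
These are the lexicographic segments that are extremal in Harper's inequality. Note that $\delta_{n-1}(2\alpha)=\delta_{n-1}(2\alpha-1)=2\delta_n(\alpha)$ for $n\ge2$. By induction, $g_\alpha$ is binary and increasing, its average is $\alpha$, and the main effect of $w_n$ on it is $2\delta_n(\alpha)$.

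To each value $x$ of $X$ attach a unit with weight $\mathrm{pr}(X=x)$ and outcomes
\[
Y=q_A\,g_\alpha(w_1,\ldots,w_e),\qquad q_A=\prod_{k\in A}q_k,\qquad \alpha=2^{s-1}x .
\]
Its $l$th effect is $x$, and the main effect of $w_n$ is $2^{1-s}\delta_n(\alpha)=\delta_{s+n-1}(x)$. The average main effects are thus $y_n=\E\,\delta_{s+n-1}(X)$. By \eqref{eq:con}, they satisfy the hypothesis of Lemma~\ref{lem:order}, with $t=r_s-\sum_ny_n$.

We next raise the average main effect of $w_1$ to $y_1+t$. In case (i), which includes $e=0$, we have $t=0$ and nothing is needed. In case (ii), consider replacing a unit with $\alpha\le1/2$ by
\[
Y'=\max\{w_1,\;q_A\,g_{2\alpha}(w_2,\ldots,w_e)\}.
\]
Each of $Y$ and $Y'$ is constant at one level of $w_1$ and equals $q_Ag_{2\alpha}$ at the other. So the replacement preserves the $l$th effect and the main effects of $w_2,\ldots,w_e$, while the main effect of $w_1$ becomes $1-x$. Units with $\alpha>1/2$ occur only if $s=1$, and for them this main effect is already $\delta_1(x)=1-x$. Replacing a suitable fraction of each eligible unit therefore gives any average between $y_1$ and $1-\E X$. This range contains $y_1+t$, because $y_1+t\le r_s\le1-\E X$.

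Finally, mix the resulting populations over the random ordering of Lemma~\ref{lem:order}.
\end{proof}

We can now describe the identified set.

\begin{theorem}\label{thm:set}
\begin{enumerate}
\item[(a)] In every population with integer-valued outcomes, the distribution of every $\tau_{il}$ satisfies \eqref{eq:con}.
\item[(b)] Prescribe main effects $\bar\tau_1,\ldots,\bar\tau_K\ge0$ with $\sum_k\bar\tau_k\le1$. A distribution on $[0,1]$ with mean $\bar\tau_1$ is that of $\tau_{i1}$ in some increasing binary population with these main effects if and only if it satisfies \eqref{eq:con}, with $A=\{1\}$ and $\sigma_k=\bar\tau_k$.
\item[(c)] For outcomes in $\{0,1,2,\ldots\}$, statement (b) holds for finitely supported distributions on $[0,\infty)$, with no condition on $\sum_k\bar\tau_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $B$ consist of $A$ and the $a-s$ most active factors outside $A$. For a setting $\bm x$ of the factors outside $B$, put
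\[
D_i(\bm x)=\sum_{\bm z_B}h_l(\bm z_B)Y_i(\bm z_B,\bm x).
\]
This function is integer-valued, with $\ave D_i=2^{a-1}\tau_{il}$ and $\ave|\partial_kD_i|\le2^a\sigma_{ik}$. By Lemma~\ref{lem:iso},
\[
\sum_{n\ge a}\delta_n(\tau_{il})=2^{1-a}\,T(2^{a-1}\tau_{il})\le\sum_{k\notin B}\sigma_{ik}.
\]
Averaging over units gives \eqref{eq:con}.

(b) Necessity is part (a), and sufficiency is Lemma~\ref{lem:build}(ii).

(c) Necessity is again part (a). For sufficiency, follow the proof of Lemma~\ref{lem:build} with the units $Y=q_1\{\lfloor x\rfloor+g_{x-\lfloor x\rfloor}\}$. As each $\delta_n$ has period one, the main effect of $w_n$ is still $\delta_n(x)$. If $t>0$, supply the excess by adding $Ww_1$, where $W$ is the rounding of $t$ to the integers.
\end{proof}

The condition in (b) is mild. The difference $p(\bm 1)-p(-\bm 1)\le1$ is the sum of all average effects of odd order. The condition therefore holds whenever the average interactions of orders $3,5,\ldots$ vanish.

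\begin{theorem}\label{thm:bound}
In every population with integer-valued outcomes,
\begin{equation}\label{eq:beta}
V_l\ \ge\ \beta_l:=\max_{s\le a\le b\le K}\Big[v_b(\bar\tau_l)+2^{-b}\Big\{\sum_{n=a}^{b-1}\delta_n(\bar\tau_l)-r_a\Big\}\Big].
\end{equation}
Conversely, prescribe $\bar\tau_l\ge0$ and $\bar\tau_k=\sigma_k\ge0$ for $k\notin A$, with $\bar\tau_l+\sum_{k\notin A}\bar\tau_k\le1$. If $s\ge2$, assume also that $\bar\tau_l\le2^{-s}$. Then some increasing binary population with these average effects has $V_l=\beta_l$.
\end{theorem}

\begin{proof}
The inequality follows from Theorem~\ref{thm:set}(a) and Lemma~\ref{lem:var}.

For the converse, write $\mu=\bar\tau_l$. For $u=b+\theta\in[s,K]$, with $b$ an integer and $0\le\theta<1$, let $X_u$ be the rounding of $\mu$ to $G_b$ with probability $1-\theta$, and its rounding to $G_{b+1}$ with probability $\theta$. The function $\delta_n$ vanishes on $G_n$ and is affine between consecutive points of $G_{n+1}$. Together with \eqref{eq:diff}, this gives
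\[
\E\,\delta_n(X_u)=\min\{1,(u-n)_+\}\,\delta_n(\mu),\qquad
\Var(X_u)=v_b(\mu)-\theta\,2^{-b}\delta_b(\mu).
\]
In particular, $X_s$ satisfies \eqref{eq:con}. Let $\kappa$ be the largest $u\in[s,K]$ for which $X_u$ does.

If $\kappa=K$, then $\Var(X_\kappa)$ is the term $a=b=K$ of \eqref{eq:beta}. Otherwise write $\kappa=b+\theta$. The constraints with $a>b$ have left side zero for all $u\le b+1$. By maximality of $\kappa$, some constraint with $a\le b$ is an equality:
\[
\sum_{n=a}^{b-1}\delta_n(\mu)+\theta\,\delta_b(\mu)=r_a .
\]
Then $\Var(X_\kappa)$ is the term $(a,b)$ of \eqref{eq:beta}. In both cases $\Var(X_\kappa)\le\beta_l$.

It remains to realize $X_\kappa$, which takes values in $[0,2^{1-s}]$. If $s=1$, Lemma~\ref{lem:build}(ii) applies. It also applies if $s\ge2$ and $\kappa\ge s+1$, because $\mu\le2^{-s}\in G_{s+1}$ gives $X_\kappa\le2^{-s}$. If $\kappa<s+1$, then either $K=s$ or $a=b=s$ above, and Lemma~\ref{lem:build}(i) applies.
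\end{proof}

Several special cases help in reading \eqref{eq:beta}. The term $a=b=K$ is the assumption-free bound. For increasing binary outcomes and $l=1$, the term $a=b=1$ is \eqref{eq:simple}, which returns the two-arm bound when the other factors are inert.

The number $\kappa$ in the proof is an effective number of factors. Put $\kappa'=\sum_{k=1}^K\min(1,\bar\tau_k/\bar\tau_1)$, and suppose that $0<\bar\tau_1\le2^{-\kappa'}$. For $u<\lfloor\kappa'\rfloor+1$ the constraints on $X_u$ read $(u-a)_+\bar\tau_1\le r_a$, so $\kappa=\kappa'$. The bound $\beta_1$ is then $2^{1-\kappa}\bar\tau_1-\bar\tau_1^2$ for integer $\kappa$, and is linear in $\kappa$ between integers. This is \eqref{eq:lu} with each weak factor counted only in proportion to its effect.

Example~\ref{ex:1} shows that sufficiently active factors can remove the correction altogether. The next result locates the threshold.

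\begin{corollary}\label{cor:takagi}
Fix $\mu\in[0,1]$ and $r\ge0$. Consider all $K$ and all increasing binary populations with $\bar\tau_1=\mu$ and $\sum_{k\ge2}\bar\tau_k\le r$. The infimum of $V_1$ over them is positive if and only if $r<T(\mu)$.
\end{corollary}

\begin{proof}
If $r<T(\mu)$, choose $b$ with $\sum_{n<b}\delta_n(\mu)>r$. Theorem~\ref{thm:set}(a) and Lemma~\ref{lem:var}, with $a=1$, give a positive bound that does not involve $K$.

If $r\ge T(\mu)$, let $X$ be the rounding of $\mu$ to $G_K$, and let $c_k=\delta_{k-1}(\mu)$ for $2\le k\le K$. Then $\sum_kc_k\le r$, and all the constraints \eqref{eq:con} are equalities. Lemma~\ref{lem:build}(i) gives a population with $V_1=v_K(\mu)\le4^{-K}$.
\end{proof}

\subsection{Bounds given all the marginal distributions}

Theorem~\ref{thm:bound} is most useful when a few factors dominate. When many factors have similar effects, the response surface $p$ contains further information. Let $p$ be increasing with values in $[0,1]$ and $\bar\tau_1>0$. Let $M(p)$ be the minimum of $\langle\tau_{i1}^2\rangle$ over increasing binary populations with this surface, so that the sharp bound on $V_1$ is $M(p)-\bar\tau_1^2$. Define
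\[
m=\min_{B\subseteq\{2,\ldots,K\}}\ \sum_{\bm z_B}\{p(\bm z_B,\bm 1)-p(\bm z_B,-\bm 1)\},
\]
where $\pm\bm 1$ sets all factors outside $B$ to the same level. Each summand is at least every value of $\partial_1p$ with the same $\bm z_B$, so $m\ge\bar\tau_1$. The two extreme choices of $B$ give $m\le\min(1,2^{K-1}\bar\tau_1)$.

\begin{theorem}\label{thm:full}
\begin{enumerate}
\item[(a)] For every such $p$, $M(p)\ge\bar\tau_1^2/m$.
\item[(b)] If all average interactions vanish, then $M(p)\le\frac98\,\bar\tau_1^2/m$. In this case (a) is an equality whenever $m/\bar\tau_1$ is a power of two, and \eqref{eq:simple} is sharp given $p$ whenever $\bar\tau_1\ge\sum_{k\ge2}\bar\tau_k$.
\item[(c)] Suppose that there are $\Gamma\ge1$ and $c_k\ge0$ with $c_k\le\partial_kp\le\Gamma c_k$ everywhere, for each $k$. Then
\[
M(p)\le\Gamma^2\Big\{2+\frac12\log_2\frac{\Gamma m}{\bar\tau_1}\Big\}\frac{\bar\tau_1^2}{m}.
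\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take the minimizing $B$. If $\tau_{i1}\ne0$, then $Y_i(\bm z_B,\cdot)$ is non-constant for some $\bm z_B$, and hence $Y_i(\bm z_B,\bm 1)-Y_i(\bm z_B,-\bm 1)=1$. Such units have total weight at most $m$. By the Cauchy--Schwarz inequality, $\bar\tau_1^2\le m\langle\tau_{i1}^2\rangle$.

(b) Here $p=p(-\bm 1)+\sum_k\bar\tau_kq_k$, so $m=\min_B2^{|B|}\sum_{k\notin B}\bar\tau_k$. Let $w_1,\ldots,w_{K-1}$ be an ordering of $q_2,\ldots,q_K$. A \emph{list of depth $d$} is the random response
\[
w_1*_1\big(w_2*_2(\cdots(w_d*_dq_1)\cdots)\big),
\]
where each operation $*_n$ is independently the minimum or the maximum with probability $1/2$. Since the minimum and maximum of two numbers add up to their sum, its expectation is $\sum_{n\le d}2^{-n}w_n+2^{-d}q_1$. Factor 1 matters for exactly one setting of $w_1,\ldots,w_d$, so every realization has $\tau_{i1}=2^{-d}$.

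Let $d=\lfloor\log_2(m/\bar\tau_1)\rfloor$. Give weight $2^{d+1}\bar\tau_1-m$ to lists of depth $d$, and weight $2(m-2^d\bar\tau_1)$ to lists of depth $d+1$. The second weight is zero if $d=K-1$. The total weight is $m$, and the coefficient of $q_1$ in the weighted sum of responses is $\bar\tau_1$. The coefficients $y_n$ of the $w_n$ are non-increasing and vanish for $n>d+1$. They satisfy
\[
\sum_{n>j}y_n=2^{-j}m-\bar\tau_1\qquad(0\le j\le d).
\]
By the definition of $m$, the right side is at most the sum of the $K-1-j$ smallest of $\bar\tau_2,\ldots,\bar\tau_K$. So Lemma~\ref{lem:order} applies, with $t=\sum_k\bar\tau_k-m$.

Add the response $w_1$ with weight $t$, and mix over the random ordering. Then add the constant responses $1$ and $0$ with weights $p(-\bm 1)$ and $1-p(\bm 1)$. The weights now sum to one, and the response surface is $p$.

Each non-zero effect $x$ equals $2^{-d}$ or $2^{-d-1}$, so $x^2=\frac32\,2^{-d}x-\frac12\,4^{-d}$. With $\rho=2^{-d}m/\bar\tau_1\in[1,2)$, it follows that
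\[
\langle\tau_{i1}^2\rangle=\frac{\rho(3-\rho)}2\,\frac{\bar\tau_1^2}{m}\le\frac98\,\frac{\bar\tau_1^2}{m}.
\]
For $\rho=1$ this meets the bound in (a). If $\bar\tau_1\ge\sum_{k\ge2}\bar\tau_k$, then $m=\sum_k\bar\tau_k\le2\bar\tau_1$. The second moment then equals $\bar\tau_1-\frac12\sum_{k\ge2}\bar\tau_k$, which meets \eqref{eq:simple}.

(c) Let $m'=\min_B2^{|B|}\sum_{k\notin B}c_k$. Then $m'\le m\le\Gamma m'$ and $0<c_1\le\bar\tau_1\le\Gamma c_1$. Put $d=\lfloor\log_2(m'/c_1)\rfloor$, which lies between $0$ and $K-1$. Let $y_n=2^{-n}m'$ for $n\le d$, and $y_n=0$ otherwise. For $j\le d$ we have $\sum_{n>j}y_n\le2^{-j}m'-c_1$, so Lemma~\ref{lem:order} applies to $c_2,\ldots,c_K$.

Take its random ordering and, independently of it, independent uniform variables $U_n$ on $[0,1]$. Set
\[
L=\sum_{n=1}^d2y_nU_nw_n,\qquad P=p-\E L+L .
\]
The coefficient of $q_k$ in $\E L$ is at most $c_k$, so the random surface $P$ is increasing. Moreover, $\E P=p$ and $\partial_1P=\partial_1p$.

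Give each binary response $f$ a weight equal to the expected length of the set of $u\in[P(-\bm 1),P(\bm 1))$ for which $1\{P>u\}=f$. Only increasing responses receive weight, and those with $f(\bm z)=1$ receive $p(\bm z)-p(-\bm 1)$ in total. Adding constant responses as in (b) yields a population with surface $p$.

For a setting $\bm x$ of factors $2,\ldots,K$, let $I(\bm x)=[P(-1,\bm x),P(1,\bm x))$, an interval of length $\partial_1p(\bm x)$. Factor 1 changes the response $1\{P>u\}$ at $\bm x$ exactly when $u\in I(\bm x)$. Hence
\[
\langle\tau_{i1}^2\rangle=\ave_{\bm x,\bm x'}\E\,|I(\bm x)\cap I(\bm x')| .
\]
Fix $\bm x$ and the ordering. For $n\le d$, a fraction $2^{-n}$ of the settings $\bm x'$ first differ from $\bm x$ at $w_n$. For these, the relative position of the two intervals contains the independent term $\pm2y_nU_n$, so it has density at most $1/(2y_n)$. The overlap of two intervals integrates, over their relative position, to the product of their lengths. The expected overlap is therefore at most $\partial_1p(\bm x)\,\Gamma c_1/(2y_n)$. For the remaining fraction $2^{-d}\le2c_1/m'$, it is at most $\partial_1p(\bm x)$. Thus
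\[
\langle\tau_{i1}^2\rangle\le\bar\tau_1\,\frac{c_1}{m'}\Big(\frac{\Gamma d}2+2\Big).
\]
The claim follows from $c_1/m'\le\Gamma\bar\tau_1/m$ and $d\le\log_2(\Gamma m/\bar\tau_1)$.
\end{proof}

With $K$ equal main effects and no average interactions, $m=K\bar\tau_1$. The smallest second moment then lies between $\bar\tau_1/K$ and $9\bar\tau_1/(8K)$, so the factor $2^{1-K}$ in \eqref{eq:lu} is replaced by $1/K$. Part (c) covers every increasing logistic main-effects model with probabilities in $[0.1,0.9]$, with $\Gamma=25/9$ for all $K$.

\begin{example}\label{ex:2}
Consider increasing binary outcomes in a large balanced experiment.
\begin{itemize}
\item Case 1: Let $K=7$ and $p=0.02+0.3q_1+0.01(q_2+\cdots+q_7)$. The Neymanian variance of $\hat\tau_1$ is about $0.549/N$. The bound \eqref{eq:lu} is zero, and the sharp assumption-free bound is $3.9\times10^{-5}$. In contrast, $\beta_1=0.18$, which lowers the variance by $33\%$. By Theorem~\ref{thm:full}(b), the marginal distributions allow no further gain.
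\item Case 2: Let $K=4$, with main effects $(0.1,0.3,0.02,0.02)$. For the first factor, $\kappa=2.4$ and $\beta_1=0.03$. This is twelve times the bound \eqref{eq:lu}, although the factor is not the strongest.
\end{itemize}
\end{example}

Activities also give a dimension-free bound for real-valued outcomes. Let $F_{\bm z}$ be the distribution function of the $Y_i(\bm z)$. Define the quantile treatment effect
\[
\Delta=F^{-1}_{(1,\bm x)}(U)-F^{-1}_{(-1,\bm x)}(U),
\]
where $U$ and $\bm x$ are independent and uniform on $(0,1)$ and $\{-1,1\}^{K-1}$. Its distribution is determined by the marginals.

\begin{theorem}\label{thm:real}
For real-valued outcomes and $r_1=\sum_{k\ge2}\sigma_k$,
\[
V_1\ge\int_{-\infty}^\infty\big(\E|\Delta-t|-|\bar\tau_1-t|-r_1\big)_+\,dt .
\]
\end{theorem}

\begin{proof}
Let $D_i=\partial_1Y_i$. Since $|x|+|y|\le|x+y|+|x-y|$, induction over the coordinates, as in Lemma~\ref{lem:iso}, gives
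\[
\ave|D_i-t|-|\tau_{i1}-t|\le\tfrac12\sum_{k\ge2}\ave|\partial_kD_i|\le\sum_{k\ge2}\sigma_{ik}.
\]
Among couplings of two distributions, the quantile coupling minimizes the expectation of every convex function of the difference \citep{Cambanis}. Applying this at each $\bm x$ shows that $\langle\ave|D_i-t|\rangle\ge\E|\Delta-t|$. Therefore $\langle|\tau_{i1}-t|\rangle\ge\E|\Delta-t|-r_1$. Finally,
\[
V_1=\int\big\{\langle|\tau_{i1}-t|\rangle-|\bar\tau_1-t|\big\}\,dt,
\]
and the integrand is non-negative.
\end{proof}

When factors $2,\ldots,K$ are monotone, this bound is identified. It equals the two-arm bound of \citet{Aronow} when $r_1=0$, and it is positive whenever $r_1<\E|\Delta-\bar\tau_1|$. That threshold cannot be raised in general: the second population of Example~\ref{ex:1} has $r_1=\E|\Delta-\bar\tau_1|=1/2$ and $V_1=0$.

\subsection{The variance estimator}

Let $\hat\beta_l$ be \eqref{eq:beta} evaluated at $\hat\tau_l$ and at $\sigma_k=|\hat\tau_k|$. We propose
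\[
\widehat\Var_{\rm M}(\hat\tau_l)=\widehat\Var_{\rm Ney}(\hat\tau_l)-\frac{\hat\beta_l}{N-1}.
\]
Because $\hat\beta_l\ge v_K(\hat\tau_l)$, this never exceeds the estimator of \citet{Lu18}.

\begin{corollary}\label{cor:est}
Suppose that the outcomes are binary, the factors outside $A_l$ are monotone, and $n_j\ge cN/J$ for all $j$, where $c>0$. Then
\[
\Big|(N-1)\big\{\E\,\widehat\Var_{\rm M}(\hat\tau_l)-\Var(\hat\tau_l)\big\}-(V_l-\beta_l)\Big|\le\frac{K+1}{2\sqrt{c(N-1)}} .
\]
\end{corollary}

\begin{proof}
The left side is $|\E\hat\beta_l-\beta_l|$. Each term of \eqref{eq:beta} is Lipschitz in $\bar\tau_l$ with constant $2^{1-b}+2^{-b}(b-a)\le1$, and in each $\sigma_k$ with constant $1/2$. Hence
\[
|\hat\beta_l-\beta_l|\le|\hat\tau_l-\bar\tau_l|+\tfrac12\sum_{k\notin A_l}|\hat\tau_k-\bar\tau_k| .
\]
Since $S_j^2\le N/\{4(N-1)\}$, equation \eqref{eq:var} shows that every estimated effect has variance at most $1/\{c(N-1)\}$. Taking expectations completes the proof.
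\end{proof}

As $K\le\log_2N$, the error term vanishes uniformly in $K$ for fixed $c$, even with two units per arm. On the scale $1/N$, the estimator is thus asymptotically conservative in expectation, and asymptotically unbiased for populations that attain \eqref{eq:beta}.

\section{Concluding remarks}\label{sec:end}

Under monotone response, the correction to the Neymanian variance depends on an effective number of factors, so it can remain substantial in large screening designs. Monotonicity cannot be confirmed from the data, but inequality \eqref{eq:beta} does not require it. The bound is non-increasing in the activities, and any upper limits on them may be substituted. For binary outcomes, $\sigma_k=\bar\tau_k+2\eta_k$, where $\eta_k$ is the fraction of units and settings for which factor $k$ lowers the outcome. Varying the $\eta_k$ gives a sensitivity analysis like that of \citet{DingMiratrix} for two arms. Substituting $\sigma_k=\infty$ drops all assumptions on factor $k$.

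Two questions remain open. First, the sharpness in Theorem~\ref{thm:bound} is relative to the prescribed average effects, and holds under the stated restrictions on their size. We have not determined $M(p)$ for an arbitrary surface, nor whether the logarithm in Theorem~\ref{thm:full}(c) is needed. Second, our extremal populations are built for one effect at a time. Joint inference would require the attainable covariance matrices of several unit-level effects.

\end{document}
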